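# Metric Regularity Implies Strong Regularity for Elliptic Generalized Equations of Order 2k ≤ d with Pointwise Monotone Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized equations $f\in q(y)+A(y)+T(y)$ in Sobolev spaces $H^k$ over a bounded Lipschitz domain in $\mathbb R^d$. The operator $A$ is strongly monotone and has divergence form with a Lipschitzian nonlinearity. The base $q$ is strictly differentiable at the reference solution, with compact derivative. The field $T$ is any maximal monotone operator that stays monotone after multiplication by nonnegative smooth functions, for example the normal cone mapping of arbitrary pointwise convex constraints on the values of $y$. We prove that, if $2k\le d$, then metric regularity implies strong regularity. Nothing is assumed about the geometry of the constraints, although in finite dimensions the implication fails without such assumptions. The bound $2k\le d$ is sharp for systems. A Fredholm alternative follows: the adjoint generalized equation has only the trivial solution if and only if the original one is locally uniquely solvable with Lipschitzian dependence on $f$. For scalar equations with $T=0$ and $A(y)=-\operatorname{div}a(t,\nabla y)$, where $a$ is Lipschitzian and strongly monotone, we compute the coderivative in the adjoint equation exactly by homogenization.

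**Key words.** generalized equations—equilibrium constraints—metric regularity—strong regularity—Fredholm alternative—coderivatives—homogenization

*Mathematics Subject Classification (2020):* 49J53, 49J40, 49K40, 47H05, 35B27

## 1 Introduction

This paper concerns the stability of generalized equations
$$f\in F(y):=q(y)+Q(y),\tag{1.1}$$
where the base $q$ is single-valued and the field $Q$ is set-valued. Such relations are the constraints of mathematical programs and equilibrium problems with equilibrium constraints (MPECs and EPECs).

In his study of these problems in infinite dimensions, Mordukhovich [18] requires that an adjoint generalized equation have only the trivial solution. He calls this the *Fredholm qualification condition*, by analogy with integral equations. In Fredholm's theory, however, triviality of the adjoint kernel gives *uniqueness* as well as solvability. For (1.1) the coderivative criteria give the solvability half, namely metric regularity of $F$. The missing half is Robinson's strong regularity [21], which allows one to replace the equilibrium constraint locally by a Lipschitzian function.

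Whether metric regularity implies strong regularity is a well-studied question. The implication holds when $F$ is monotone, as follows from Kenderov's work [14], but the main interest lies in nonmonotone bases. Dontchev and Rockafellar [6] proved it for variational inequalities over convex polyhedra. It was later established for second-order cone programs [3] and, by Ma and Sun [16], for $C^2$-cone reducible sets. Further criteria appear in [11, 19]. These finite-dimensional results rest on the structure of the field, and some structure is indispensable. Kummer's example [15] shows that the implication fails already for the gradient of a $C^{1,1}$ function on the plane.

We show that *no such structure is needed for elliptic problems*. Let $Q=A+T$ act on a Sobolev space $H^k$ in dimension $d$. Here $A$ is a strongly monotone differential operator with a Lipschitzian nonlinearity, and $T$ is maximal monotone and pointwise monotone. Let $q$ be strictly differentiable with compact derivative; see (H1)–(H3) below. If $2k\le d$, then metric regularity and strong regularity of $F$ are equivalent (Theorem 4.1). For second-order problems this covers all dimensions $d\ge2$. It includes vectorial obstacle problems with arbitrary closed convex sets, and it includes the very nonlinearities that give counterexamples in finite dimensions. If $2k>d$, the equivalence fails for systems (Example 4.6).

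The proof differentiates neither $A$ nor $T$. When $2k\le d$, a small ball has little influence on the solution. Metric regularity then shows that nonuniqueness survives changes of the reference solution inside such a ball. Finitely many such changes lead from a given solution to any nearby one. Since some nearby solution is isolated, all of them are. The decomposition into local changes is modeled on fragmentation of homeomorphisms [10].

We also identify the adjoint generalized equation for scalar quasilinear equations. It is exactly the family of adjoints of the *homogenized* linearizations (Theorem 6.1). Related descriptions of generalized derivatives are known for semilinear equations [4] and for the obstacle problem [13, 20], where the nonsmoothness involves $y$ rather than $\nabla y$.

Section 2 collects definitions and standing assumptions. Section 3 develops local modifications of points in the graph of $T$. Section 4 proves the Fredholm alternative and its sharpness. Section 5 gives applications to equilibrium constraints and tilt stability, and Section 6 computes the coderivative.

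We write $B(t,r)$ for an open ball in $\mathbb R^d$ and $E^\tau$ for the closed $\tau$-neighborhood of $E\subset\mathbb R^d$. The symbol $\rightharpoonup$ denotes weak convergence. Hilbert spaces are real and are not identified with their duals.

## 2 Preliminaries in Variational Analysis

Let $Y$ be a Hilbert space, let $F\colon Y\rightrightarrows Y^*$, and let $\bar f\in F(\bar y)$. The mapping $F$ is *metrically regular* around $(\bar y,\bar f)$ if $F^{-1}$ is Lipschitz-like there. This means that, for some $\kappa>0$ and some neighborhoods $U$ of $\bar y$ and $W$ of $\bar f$,
$$F^{-1}(f)\cap U\subset F^{-1}(f')+\kappa\|f-f'\|\,\mathbb B\quad\text{for all }f,f'\in W,$$
where $\mathbb B$ is the closed unit ball of $Y$. It is *strongly regular* if $U$ and $W$ can be chosen so that $f\mapsto F^{-1}(f)\cap U$ is single-valued and Lipschitzian on $W$.

A functional $x^*$ is an *$\varepsilon$-normal* to a set $C$ at $x\in C$ if
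$$\limsup_{C\ni u\to x}\frac{\langle x^*,u-x\rangle}{\|u-x\|}\le\varepsilon.$$
For $\varepsilon=0$ it is a *Fréchet normal*. The *reversed mixed coderivative* $\widetilde D^*_MQ(\bar y,\bar g)(p)$ consists of all $\zeta\in Y^*$ with the following property: there are $\varepsilon_j\downarrow0$ and $\varepsilon_j$-normals $(\zeta_j,-p_j)$ to $\operatorname{gph}Q$ at points tending to $(\bar y,\bar g)$ such that
$$\|\zeta_j-\zeta\|\to0,\qquad p_j\rightharpoonup p.$$
For closed graphs one may take $\varepsilon_j=0$; see [17]. This coderivative is contained in the normal coderivative used in [18].

We need two known facts about mappings with closed graph.

**(P1)** [17, Theorem 4.10] $F$ is metrically regular around $(\bar y,\bar f)$ if and only if the following holds. Whenever $(\zeta_j,-p_j)$ are Fréchet normals to $\operatorname{gph}F$ at points tending to $(\bar y,\bar f)$, with $\|\zeta_j\|\to0$ and $p_j\rightharpoonup p$, we have $\|p_j\|\to0$.

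**(P2)** [7, Sections 5E, 5F] If $q$ is strictly differentiable at $\bar y$, then metric regularity and strong regularity of $q+Q$ are unaffected by replacing $q$ with its linearization at $\bar y$.

We now fix the setting. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Let $k_1,\dots,k_m\ge0$ be integers, and put $k:=\max k_i$ and $\mathcal D:=C^\infty(\mathbb R^d)$. The state space $Y$ is a closed subspace of $\prod_iH^{k_i}(\Omega)$ that is invariant under multiplication by $\mathcal D$. Put
$$Dy:=(\partial^\gamma y_i)_{|\gamma|\le k_i},\qquad\|y\|:=\|Dy\|_{L^2}.$$
Functions $\theta\in\mathcal D$ act on $Y^*$ by $\langle\theta\lambda,y\rangle:=\langle\lambda,\theta y\rangle$. On both spaces this action has norm at most $C\|\theta\|_{C^k(\overline\Omega)}$.

Throughout the paper $Q=A+T$, $\bar f\in F(\bar y)$, and $\bar g:=\bar f-q(\bar y)$. We impose the following assumptions.

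**(H1)** $\langle A(y),v\rangle=\int_\Omega a(t,Dy)\cdot Dv\,dt$, where $a(t,\xi)$ is measurable in $t$ and $L$-Lipschitzian in $\xi$, and $a(\cdot,0)\in L^2$. For some $\alpha>0$,
$$\langle A(y)-A(y'),y-y'\rangle\ge\alpha\|y-y'\|^2\quad\text{for all }y,y'\in Y.$$

**(H2)** $T\colon Y\rightrightarrows Y^*$ is maximal monotone and *pointwise monotone*:
$$\langle\lambda-\lambda',\theta(y-y')\rangle\ge0\quad\text{whenever }\lambda\in T(y),\ \lambda'\in T(y'),\ 0\le\theta\in\mathcal D.$$

**(H3)** $q\colon Y\to Y^*$ is strictly differentiable at $\bar y$, and $K:=\nabla q(\bar y)$ is compact.

By (H1) and (H2), the inverse $Q^{-1}\colon Y^*\to Y$ is everywhere defined, single-valued, and $\alpha^{-1}$-Lipschitzian. If all $k_i\ge1$, a Gårding inequality suffices in (H1), since a multiple of the embedding $Y\subset L^2\subset Y^*$ can be moved from $q$ to $A$.

Assumption (H2) holds for $T=\partial\varphi$ whenever $\varphi$ is proper, convex, lower semicontinuous, and satisfies
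$$\varphi\big(y+\theta(y'-y)\big)+\varphi\big(y'+\theta(y-y')\big)\le\varphi(y)+\varphi(y')\quad\text{for }\theta\in\mathcal D,\ 0\le\theta\le1.\tag{2.1}$$
To see this, add the two subgradient inequalities. Condition (2.1) is preserved under sums. It holds for indicators of constraints $y(t)\in C(t)$ with arbitrary closed convex sets $C(t)$, imposed in $\Omega$ or on traces. It also holds for convex integral functionals of $y$ and of its traces.

The framework therefore contains vectorial obstacle problems, Signorini contact with given friction, and static plasticity with hardening. For $k=0$ it contains Hammerstein integral inclusions. It does not cover constraints on derivatives of $y$, such as $|\nabla y|\le1$.

## 3 Local Modifications in Graphs of Pointwise Monotone Fields

In this section only (H2) is used, and there is no restriction on $k$ and $d$. Equip $Y\times Y^*$ with its Hilbert norm and put $G:=\operatorname{gph}T$. For $z=(y,\lambda)$ write
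$$\theta z:=(\theta y,\theta\lambda),\qquad[z]_\theta:=\langle\lambda,\theta y\rangle.$$

**Definition 3.1 (supports and admissibility).** *Let $E\subset\mathbb R^d$ be closed. A pair $z$ is* SUPPORTED *in $E$ if $\theta z=0$ for all $\theta\in\mathcal D$ vanishing near $E$. It is* ADMISSIBLE OFF *$E$ if $[z-w]_\theta\ge0$ for all $w\in G$ and all nonnegative $\theta\in\mathcal D$ vanishing near $E$.*

We use four elementary observations.

- Points of $G$ are admissible off every closed set, including the empty set.
- If $z$ is admissible off $E$ and $z'-z$ is supported in $E$, then $z'$ is admissible off $E$.
- If $z$ is supported in $E$, then $\chi z$ is supported in $E\cap\operatorname{supp}\chi$.
- If $z$ is admissible off $E_1$ and off $E_2$, then it is admissible off $E_1\cap E_2$. This follows by splitting $\theta$ with a partition of unity.

By a *cutoff* we mean a function $\chi\in\mathcal D$ with values in $[0,1]$.

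**Lemma 3.2 (approximate gluing).** *Let $z$ be admissible off $E$, let $z'\in G$, and let $\chi$ be a cutoff equal to $1$ near $E$. Put $\tilde z:=\chi z'+(1-\chi)z$. Then there is $w\in G$ with*
$$\|\tilde z-w\|^2\le2\,[z-z']_{\chi(1-\chi)}.$$

**Proof.** For every $w\in G$, expanding the pairing gives
$$[\tilde z-w]_1=[z'-w]_\chi+[z-w]_{1-\chi}-[z-z']_{\chi(1-\chi)}\ge-[z-z']_{\chi(1-\chi)}.$$
We finish with the usual estimate for enlargements of monotone operators; cf. [2]. Let $J\colon Y\to Y^*$ be the Riesz isomorphism and write $\tilde z=(\tilde y,\tilde\lambda)$. Minty's theorem provides $w=(y,\lambda)\in G$ with $Jy+\lambda=J\tilde y+\tilde\lambda$. For this point, $[\tilde z-w]_1=-\frac12\|\tilde z-w\|^2$. $\triangle$

The point $w$ may differ from $\tilde z$ on all of $\Omega$. The next lemma confines the correction to a neighborhood of the defect. Its proof iterates De Giorgi's slicing argument.

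**Lemma 3.3 (local correction).** *For each $\tau\in(0,1]$ there is $C_\tau$ with the following property. If $z$ is admissible off a closed set $E$, then there is $z^\circ\in G$ such that $z^\circ-z$ is supported in $E^\tau$ and*
$$\|z^\circ-z\|\le C_\tau\operatorname{dist}(z;G).$$

**Proof.** If $E=\emptyset$, then $z\in G$ by maximality. Otherwise put
$$\tau_j:=\frac{\tau}{2j^2},\qquad E_1:=E,\qquad E_{j+1}:=E_j^{\tau_j},\qquad z_1:=z.$$
Then $E_j\subset E^\tau$ for all $j$.

Suppose that $z_j$ is admissible off $E_j$, and let $\delta_j:=\operatorname{dist}(z_j;G)$. If $\delta_j=0$, we stop, since $G$ is closed. Otherwise choose $w_j\in G$ with $\|w_j-z_j\|\le2\delta_j$.

Let $d_j:=\operatorname{dist}(\cdot;E_j)$ and $n\in\mathbb N$. By mollifying indicators of sublevel sets of $d_j$, we obtain cutoffs $\psi,\chi_1,\dots,\chi_n$ with these properties:

- $\psi=0$ near $E_j$, $\psi=1$ on $\{d_j\ge\tau_j/2\}$, and $\|\psi\|_{C^k}\le C\tau_j^{-k}$;
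- $\chi_l=1$ on $\{d_j\le\frac{\tau_j}2(1+\frac{l-1}n)\}$, $\chi_l=0$ on $\{d_j\ge\frac{\tau_j}2(1+\frac ln)\}$, and $\|\chi_l\|_{C^k}\le C(n/\tau_j)^k$.

The function $\psi-\sum_l\chi_l(1-\chi_l)$ is nonnegative and vanishes near $E_j$. Admissibility of $z_j$ therefore gives
$$\sum_{l=1}^n[z_j-w_j]_{\chi_l(1-\chi_l)}\le[z_j-w_j]_\psi\le C'\tau_j^{-k}\delta_j^2,$$
where $C'\ge1$ is independent of $j$, $n$, $z$, and $E$. Take $n:=\lceil8C'\tau_j^{-k}\rceil$. Then one term of the sum, corresponding to some $\chi=\chi_l$, is at most $\delta_j^2/8$. Define
$$z_{j+1}:=z_j+\chi(w_j-z_j).$$

Lemma 3.2 gives $\delta_{j+1}\le\delta_j/2$. The increment $z_{j+1}-z_j$ is supported in $E_{j+1}$, so $z_{j+1}$ is admissible off $E_{j+1}$. Moreover,
$$\|z_{j+1}-z_j\|\le C''\tau_j^{-k(k+1)}2^{-j}\delta_1.$$
The factor $\tau_j^{-k(k+1)}$ grows polynomially in $j$, so the increments are summable. The limit $z^\circ$ has the required properties. $\triangle$

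**Proposition 3.4 (fragmentation).** *Let open balls $B_1,\dots,B_n$ cover $\overline\Omega$. There is a constant $C$ such that any $z,b\in G$ can be joined by points $z=z_0,z_1,\dots,z_n=b$ of $G$ satisfying:*

**(i)** *$z_i-z_{i-1}$ is supported in a compact subset of $B_i$;*

**(ii)** $\|z_i-b\|\le C\|z-b\|$.

**Proof.** Write $B_i=B(t_i,r_i)$. Choose $\tau\in(0,1]$ with $(n+3)\tau<\min r_i$ such that the balls $B(t_i,r_i-(n+3)\tau)$ still cover $\overline\Omega$. Fix cutoffs $\chi_i$ equal to $1$ on $B(t_i,r_i-3\tau)$ and supported in $\overline B(t_i,r_i-2\tau)$.

Put $E_0:=\mathbb R^d$. Suppose that $z_{i-1}\in G$ and that $z_{i-1}-b$ is supported in a closed set $E_{i-1}$. Define
$$\tilde z:=\chi_ib+(1-\chi_i)z_{i-1}.$$
The differences $\tilde z-z_{i-1}$ and $\tilde z-b$ are supported, respectively, in
$$E':=E_{i-1}\cap\overline B(t_i,r_i-2\tau),\qquad E'':=E_{i-1}\setminus B(t_i,r_i-3\tau).$$
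Hence $\tilde z$ is admissible off $E'\cap E''$. Lemma 3.3 yields $z_i\in G$ such that $z_i-\tilde z$ is supported in $(E'\cap E'')^\tau$ and $\|z_i-\tilde z\|\le C_\tau\|\tilde z-b\|$.

It follows that $z_i-z_{i-1}$ is supported in $\overline B(t_i,r_i-\tau)$, which is (i). Also $\|z_i-b\|\le C_i\|z_{i-1}-b\|$ with $C_i$ depending only on $\tau$ and $\chi_i$, which gives (ii).

Finally, $z_i-b$ is supported in $E_i:=(E'')^\tau$. By induction, $E_i$ misses $B(t_l,r_l-(i+3)\tau)$ for all $l\le i$. Thus $E_n\cap\overline\Omega=\emptyset$, and so $z_n=b$. $\triangle$

## 4 Fredholm Alternative for Elliptic Generalized Equations

Here is the main result.

**Theorem 4.1 (Fredholm alternative).** *Assume* (H1)–(H3) *and $2k\le d$. The following are equivalent.*

**(a)** *The adjoint generalized equation has only the trivial solution:*
$$\Big[0\in\nabla q(\bar y)^*p+\widetilde D^*_MQ(\bar y,\bar g)(p)\Big]\Longrightarrow p=0.\tag{4.1}$$

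**(b)** *$F$ is metrically regular around $(\bar y,\bar f)$.*

**(c)** *There is $\kappa$ such that $\|y-y'\|\le\kappa\|f-f'\|$ for all $(y,f),(y',f')\in\operatorname{gph}F$ near $(\bar y,\bar f)$.*

**(d)** *$F$ is strongly regular around $(\bar y,\bar f)$.*

Condition (4.1) is the Fredholm qualification condition of [18] with the parameter held fixed and with the smaller coderivative $\widetilde D^*_M$. The equivalences (a)$\Leftrightarrow$(b) and (c)$\Leftrightarrow$(d) follow from standard arguments and hold for all $k$ and $d$. The substance of the theorem is (b)$\Rightarrow$(d).

Each of the four statements is unchanged when $q$ is linearized. For (b) and (d) this is (P2), and for (c) it follows from the triangle inequality. After absorbing a constant into $f$, we may therefore assume that $q=K$. Define
$$\Phi(y,\lambda):=Ky+A(y)+\lambda,\qquad\bar z:=(\bar y,\bar g-A(\bar y))\in G.$$
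The mapping $\Phi$ is Lipschitzian with constant $\Lambda:=1+\|K\|+L$. The correspondence $(y,\lambda)\mapsto(y,\Phi(y,\lambda))$ is a homeomorphism of $G$ onto $\operatorname{gph}F$.

Let $z=(y,\lambda)\in G$. We call $z^+=(y^+,\lambda^+)\in G$ a *twin* of $z$ if $z^+\ne z$ and $\Phi(z^+)=\Phi(z)$. Its *distance* is $s:=\|y^+-y\|$. Note that $s>0$ and $\|z^+-z\|\le\Lambda s$.

The assumption $2k\le d$ enters the proof only through the next lemma.

**Lemma 4.2 (almost commuting cutoffs).** *Let $2k\le d$, $t_0\in\overline\Omega$, $r>0$, and $\eta\in(0,1)$. There is a cutoff $\chi$, equal to $1$ near $t_0$ and supported in $B(t_0,r)$, such that*
$$\|D(\chi v)-\chi Dv\|_{L^2}\le\eta\|v\|,\qquad\|\chi Kv\|\le\eta\|v\|\qquad\text{for all }v\in Y.\tag{4.2}$$

**Proof.** Take $t_0=0$. For $1\le j\le d/2$ we have the Hardy inequality
$$\int_{\Omega\cap B(0,1/2)}\frac{|u|^2}{|t|^{2j}\log^2|t|}\,dt\le C\|u\|^2_{H^j(\Omega)}.$$
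It follows, by extending $u$ to $\mathbb R^d$, from the classical inequality if $2j<d$ and from the critical one [9] if $2j=d$.

Fix a smooth function $h\colon\mathbb R\to[0,1]$ with $h=0$ on $(-\infty,1]$ and $h=1$ on $[2,\infty)$. For $0<\rho<1/4$ put
$$\chi_\rho(t):=h(\log|t|/\log\rho),\qquad\chi_\rho(0):=1.$$
The derivatives of $\chi_\rho$ of order $1\le j\le k$ vanish outside the annulus $\{\rho^2\le|t|\le\rho\}$. There they are bounded by $C|t|^{-j}\big|\log|t|\big|^{-1}$.

By the Leibniz rule and the Hardy inequality, $D(\chi_\rho v)-\chi_\rho Dv$ has norm at most $C_0\|v\|$, with $C_0$ independent of $\rho$. It also vanishes outside the annulus. Let $\chi$ be the average of $n$ such cutoffs with $\rho<r$ and pairwise disjoint annuli. By orthogonality,
$$\|D(\chi v)-\chi Dv\|_{L^2}\le C_0n^{-1/2}\|v\|.$$
This gives the first estimate for large $n$. In particular, $\|\chi v\|\le2\|v\|$.

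Next, $\langle Kv,u\rangle=\int_\Omega\sigma_v\cdot Du$ with $\sigma_v:=DJ^{-1}Kv$. Hence $\|\chi Kv\|\le2\|\sigma_v\|_{L^2(\Omega\cap B(0,r))}$. The set $\{\sigma_v\mid\|v\|\le1\}$ is relatively compact in $L^2$. The second estimate therefore holds if $r$ is decreased beforehand. $\triangle$

**Lemma 4.3 (twins do not concentrate).** *Let $2k\le d$, $t_0\in\overline\Omega$, and $\varepsilon>0$. There is an open ball $B\ni t_0$ with the following property. Whenever $z\in G$ has a twin $z^+$ at distance $s$, there is a cutoff $\chi$ equal to $1$ on $B$ such that*
$$\|\chi(z^+-z)\|\le\varepsilon s.$$

**Proof.** Fix $\eta\in(0,1)$ and $n\ge\eta^{-2}$. Apply Lemma 4.2 repeatedly to get cutoffs $\chi_1,\dots,\chi_n$ satisfying (4.2), each supported in a ball on which its predecessor equals $1$. Let $B\ni t_0$ be a ball on which $\chi_n=1$.

Write $z=(y,\lambda)$ and $z^+-z=(v,\mu)$. The sets $\{0<\chi_l<1\}$ are pairwise disjoint. Hence one of the cutoffs, call it $\chi$, satisfies
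$$\|Dv\|_{L^2(\Omega\cap\{0<\chi<1\})}\le\eta s.$$
Put $\sigma:=a(\cdot,Dy+Dv)-a(\cdot,Dy)$. The function
$$a(\cdot,Dy+\chi Dv)-a(\cdot,Dy)-\chi\sigma$$
vanishes where $\chi\in\{0,1\}$ and is bounded by $2L|Dv|$ elsewhere. Together with (4.2), this gives
$$\big\|a(\cdot,D(y+\chi v))-a(\cdot,Dy)-\chi\sigma\big\|_{L^2}\le3L\eta s.$$
For $u\in Y$, again by (4.2), the number $\langle\chi(A(y+v)-A(y)),u\rangle=\int\sigma\cdot D(\chi u)$ differs from $\int\chi\sigma\cdot Du$ by at most $L\eta s\|u\|$. Therefore
$$\big\|A(y+\chi v)-A(y)-\chi\big(A(y+v)-A(y)\big)\big\|\le4L\eta s.$$

Since $z^+$ is a twin, $A(y+v)-A(y)=-\mu-Kv$. Consequently
$$A(y+\chi v)-A(y)+\chi\mu=e,\qquad\|e\|\le(4L+1)\eta s.$$
Test this equation with $\chi v$. By (H2) we have $\langle\mu,\chi^2v\rangle\ge0$, so (H1) yields $\|\chi v\|\le\|e\|/\alpha$. The equation then gives $\|\chi\mu\|\le(1+L/\alpha)\|e\|$. It remains to choose $\eta$ small in terms of $\varepsilon$, $L$, and $\alpha$. $\triangle$

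Suppose now that (b) holds. Then there are $\kappa,\rho>0$ with the following property:

**(R)** For any $w,z'\in G$ within distance $3\rho$ of $\bar z$, there is $z''\in G$ with $\Phi(z'')=\Phi(z')$ whose $Y$-component differs from that of $w$ by at most $\kappa\|\Phi(w)-\Phi(z')\|$.

**Lemma 4.4 (transfer of twins).** *Assume $2k\le d$ and* (R). *Each $t_0\in\overline\Omega$ lies in an open ball $B$ with the following property. Let $z,z'\in G$ be within distance $\rho$ of $\bar z$, and let $z'-z$ be supported in a compact subset of $B$. If $z$ has a twin at distance $s\le\rho/\Lambda$, then $z'$ has a twin at distance at most $2s$.*

**Proof.** Choose $\varepsilon>0$ with $3(1+\kappa\Lambda)\sqrt\varepsilon\le1/2$, and take $B$ from Lemma 4.3. Write $z=(y,\lambda)$ and $z'=(y',\lambda')$. Let $z^+$ be the twin of $z$, put $h=(v,\mu):=z^+-z$, and let $\chi$ be the corresponding cutoff.

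Since $(1-\chi)(z'-z)=0$, we have
$$\tilde z:=\chi z'+(1-\chi)z^+=z'+h-\chi h$$
and
$$[z^+-z']_{\chi(1-\chi)}=\langle\chi\mu,v-\chi v\rangle\le2\varepsilon s^2.$$
Lemma 3.2 with $E=\emptyset$ gives $w\in G$ with $\|w-\tilde z\|\le2\sqrt\varepsilon\,s$. Thus
$$\|w-z'-h\|\le3\sqrt\varepsilon\,s.\tag{4.3}$$
In particular, $\|w-\bar z\|\le3\rho$.

We have $D(v-\chi v)=0$ a.e. in $\Omega\cap B$, and $Dy'=Dy$ a.e. in $\Omega\setminus B$. The pointwise form of $A$ therefore implies
$$A(y'+v-\chi v)-A(y')=A(y+v-\chi v)-A(y).$$
The other terms of $\Phi$ are linear, and $\Phi(z)=\Phi(z^+)$. Hence
$$\Phi(\tilde z)-\Phi(z')=\Phi(z^+-\chi h)-\Phi(z^+).$$
The right-hand side has norm at most $\Lambda\varepsilon s$, and so $\|\Phi(w)-\Phi(z')\|\le3\Lambda\sqrt\varepsilon\,s$.

By (R) and (4.3), there is $z''=(y'',\lambda'')\in G$ with $\Phi(z'')=\Phi(z')$ and
$$\|y''-y'-v\|\le3(1+\kappa\Lambda)\sqrt\varepsilon\,s\le s/2.$$
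Since $\|v\|=s$, we get $s/2\le\|y''-y'\|\le2s$. Thus $z''$ is the required twin. $\triangle$

**Lemma 4.5 (isolated solutions).** *Assume* (b). *Every neighborhood of $\bar z$ contains a point $b\in G$ that, for some $s_0>0$, has no twin at distance at most $s_0$.*

**Proof.** Write $K=K_0+K_1$, where $\|K_0\|<\alpha$ and $K_1$ has finite-dimensional range $N\subset Y^*$. The mapping $R:=(Q+K_0)^{-1}$ is single-valued and Lipschitzian on $Y^*$. If $N=\{0\}$, there are no twins at all.

Otherwise let $e\in N$. A solution $y$ of $\bar f+e\in F(y)$ has the form $y=R(\bar f+w)$, where $w:=e-K_1y\in N$ solves
$$w+K_1R(\bar f+w)=e.$$
The left-hand side is a Lipschitzian mapping of $N$ into itself. By the area formula, for almost every $e\in N$ this equation has finitely many solutions in each bounded set. For such $e$, the set $F^{-1}(\bar f+e)$ has finitely many points in each bounded set.

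By (b), this set contains a point within $\kappa\|e\|$ of $\bar y$ when $e$ is small. The corresponding point of $G$ is the required $b$. $\triangle$

**Proof of Theorem 4.1.** *(b)$\Rightarrow$(d).* Cover $\overline\Omega$ by finitely many balls $B_1,\dots,B_n$ from Lemma 4.4. Let $C$ be the corresponding constant in Proposition 3.4, and put $\rho':=\rho/(2C+1)$. By Lemma 4.5, choose $b\in G$ with $\|b-\bar z\|\le\rho'$ and $s_0\in(0,\rho/\Lambda]$ such that $b$ has no twin at distance at most $s_0$.

Let $z\in G$ satisfy $\|z-\bar z\|\le\rho'$, and suppose that $z$ has a twin at distance at most $2^{-n}s_0$. Join $z$ to $b$ by the chain $z_0,\dots,z_n$ of Proposition 3.4. All its points lie within $\rho$ of $\bar z$. Applying Lemma 4.4 successively, we find that $z_i$ has a twin at distance at most $2^{i-n}s_0$. For $i=n$ this contradicts the choice of $b$.

Hence $\Phi$ is injective on a neighborhood of $\bar z$ in $G$. In other words, (1.1) has at most one solution near $\bar y$ for each $f$ near $\bar f$. Together with the Lipschitz-like property, this gives (d).

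*(d)$\Rightarrow$(b) and (d)$\Rightarrow$(c)* are immediate.

*(c)$\Rightarrow$(d).* The mapping $g\mapsto g+KQ^{-1}(g)$ is a continuous compact perturbation of the identity on $Y^*$. By (c), it is injective near $\bar g$. Schauder's invariance of domain theorem shows that it maps neighborhoods of $\bar g$ onto neighborhoods of $\bar f$. So (1.1) is solvable near $\bar y$ for all $f$ near $\bar f$. Uniqueness and Lipschitz continuity follow from (c).

*(a)$\Leftrightarrow$(b).* A pair $(\zeta,-p)$ is a Fréchet normal to $\operatorname{gph}F$ at $(y,f)$ exactly when $(\zeta-K^*p,-p)$ is a Fréchet normal to $\operatorname{gph}Q$ at $(y,f-Ky)$. In that case the Lipschitz continuity of $Q^{-1}$ gives
$$\alpha\|p\|\le\|\zeta-K^*p\|.\tag{4.4}$$
Since $K^*$ is compact, the weak limits $p$ of the sequences in (P1) are precisely the solutions of the inclusion in (4.1). If such a limit is zero, then (4.4) gives $\|p_j\|\to0$. Thus the criterion (P1) is equivalent to (a). $\triangle$

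The restriction on $k$ cannot be weakened. When points have positive capacity, a finite-dimensional counterexample can be placed at a single point. We use a variant of Kummer's example [15].

**Example 4.6 (failure for $2k>d$).** *Let $2k>d$ and $Y=H^k(\Omega;\mathbb R^2)$. There are data satisfying* (H1)–(H3), *with $q$ and $A$ linear and $T$ a convex subdifferential, for which $F$ is metrically regular but not strongly regular around $(0,0)$.*

**Proof.** For $w=re^{i\vartheta}\in\mathbb R^2$ put $\psi(w):=r^2\cos3\vartheta$. This function is $C^{1,1}$. In the polar frame its Hessian is
$$\begin{pmatrix}2\cos3\vartheta&-3\sin3\vartheta\\-3\sin3\vartheta&-7\cos3\vartheta\end{pmatrix},$$
which has norm at most $10$. Hence $j:=\psi+5|\cdot|^2$ is convex. Furthermore,
$$\nabla\psi(w)=re^{i\vartheta}(2\cos3\vartheta-3i\sin3\vartheta).$$
Its modulus lies between $2r$ and $3r$. Its argument has $\vartheta$-derivative
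$$1-\frac{18}{4\cos^23\vartheta+9\sin^23\vartheta}\in[-7/2,-1]$$
and winding number $-2$. Thus $\nabla\psi$ is a bi-Lipschitz homeomorphism followed by the mapping $re^{i\vartheta}\mapsto re^{2i\vartheta}$. It is therefore metrically regular and two-to-one off the origin.

Fix $t_0\in\Omega$. The evaluation $Py:=y(t_0)$ is continuous on $Y$, and $PJ^{-1}P^*=\gamma I$ for some $\gamma>0$. Put
$$A:=J,\qquad T:=\partial(j\circ P),\qquad q:=-(10+\gamma^{-1})P^*P.$$
Then (H1)–(H3) hold. Every $y\in Y$ has a unique decomposition $y=y_0+\gamma^{-1}J^{-1}P^*w$ with $Py_0=0$ and $w=Py$. In these coordinates,
$$F(y)=Jy_0+P^*\nabla\psi(w).$$
So $F$ is the direct sum of a linear isomorphism and $\nabla\psi$, which proves the claim. $\triangle$

When $2k\le d$, Theorem 4.1 applies to the same integrand $j$ distributed over $\Omega$, that is, to the subdifferential of $y\mapsto\int_\Omega j(y)\,dt$.

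## 5 Applications to Equilibrium Constraints and Tilt Stability

Consider first the parametric constraints of MPECs and EPECs,
$$S(x):=\{y\in Y\mid0\in q(x,y)+A(y)+T(y)\},$$
where $x$ ranges over a Banach space $X$.

**Corollary 5.1 (single-valuedness of Lipschitz-like solution maps).** *Assume* (H1), (H2), *and $2k\le d$. Let $\bar y\in S(\bar x)$, and let $q$ be strictly differentiable at $(\bar x,\bar y)$ with $\nabla_yq(\bar x,\bar y)$ compact.*

**(i)** *If* (4.1) *holds for $q(\bar x,\cdot)$ and $\bar f=0$, then $S$ has a single-valued Lipschitzian localization around $(\bar x,\bar y)$.*

**(ii)** *If $\nabla_xq(\bar x,\bar y)$ is surjective, then the following are equivalent: condition* (4.1), *the Lipschitz-like property of $S$ around $(\bar x,\bar y)$, and the existence of such a localization.*

**Proof.** Put $F:=q(\bar x,\cdot)+Q$. We use two implicit mapping theorems from [7, Sections 5E, 5F]. First, strong regularity of $F$ around $(\bar y,0)$ implies that $S$ has a single-valued Lipschitzian localization. Second, if $\nabla_xq(\bar x,\bar y)$ is surjective, then the Lipschitz-like property of $S$ implies metric regularity of $F$. Both assertions now follow from Theorem 4.1. $\triangle$

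Under (4.1), then, an MPEC or EPEC with these constraints reduces locally to a problem in the parameter $x$ alone, with Lipschitzian dependence of the state.

Drusvyatskiy, Mordukhovich and Nghia [8] conjectured that metric regularity of the subdifferential at a local minimizer implies tilt stability, for prox-regular and subdifferentially continuous functions on $\mathbb R^n$. We do not address that conjecture. Its counterpart for the present class of functionals, however, follows from Theorem 4.1.

**Corollary 5.2 (tilt stability).** *Let $\varphi=\varphi_0+\varphi_1$, where $\varphi_0$ is proper, convex, and lower semicontinuous with $\partial\varphi_0=A+T$, and $\varphi_1$ is $C^1$ with $\nabla\varphi_1=q$. Assume* (H1)–(H3) *and $2k\le d$. Let $\bar y$ be a local minimizer of $\varphi$, and let $\partial\varphi=F$ be metrically regular around $(\bar y,0)$.*

*Then, for some $r>0$ and all small $f\in Y^*$, the function $\varphi-\langle f,\cdot\rangle$ has a unique minimizer on $\bar y+r\mathbb B$, and this minimizer is Lipschitzian in $f$.*

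**Proof.** By Theorem 4.1, $F^{-1}$ has a $\kappa$-Lipschitzian localization $\varsigma$. We claim that
$$\varphi(y)\ge\varphi(\bar y)+\frac{\|y-\bar y\|^2}{8\kappa}$$
on some ball $\bar y+r\mathbb B$. Suppose this fails at $y$, with $s:=\|y-\bar y\|$ small. Ekeland's principle gives $y'$ and $f\in F(y')$ with $\|y'-y\|\le s/2$ and $\|f\|\le s/(4\kappa)$. Then $y'=\varsigma(f)$ and $\|y'-\bar y\|\le s/4$, which is impossible. Decrease $r$ so that the ball lies within the localization neighborhood.

For small $f$, the growth estimate forces minimizing sequences of $\varphi-\langle f,\cdot\rangle$ on this ball to lie eventually in $\bar y+\frac r2\mathbb B$. Ekeland's principle provides a minimizing sequence $y_j$ with $f_j\in F(y_j)$ and $f_j\to f$. Hence $y_j=\varsigma(f_j)\to\varsigma(f)$, and $\varsigma(f)$ is a minimizer by lower semicontinuity. Any minimizer is an interior point satisfying $f\in F(y)$, so it equals $\varsigma(f)$. $\triangle$

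## 6 Adjoint Generalized Equations via Homogenization

We now compute the coderivative in (4.1) for scalar quasilinear equations. In this section $Y=H^1_0(\Omega)$, $T=0$, and
$$A(y)=-\operatorname{div}a(t,\nabla y).$$
Here $a\colon\Omega\times\mathbb R^d\to\mathbb R^d$ is measurable in $t$ with $a(\cdot,0)\in L^2$, and $a(t,\cdot)$ is $L$-Lipschitzian and $\alpha$-strongly monotone.

When $a=\nabla_\xi W$, the operator $A$ is the derivative of the composite potential $\int_\Omega W(t,\nabla y)\,dt$, and its coderivative is a second-order subdifferential. The inner mapping $y\mapsto\nabla y$ is not surjective and the spaces are infinite-dimensional. So neither of the chain rules used in [18, Theorems 3.5, 3.6] applies.

Let $\mathcal M$ be the set of matrices satisfying
$$M\xi\cdot\xi\ge\alpha|\xi|^2,\qquad M\xi\cdot\xi\ge\alpha L^{-2}|M\xi|^2\qquad(\xi\in\mathbb R^d).$$
It contains all Jacobians of $a(t,\cdot)$. For a measurable field $M\colon\Omega\to\mathcal M$, put $\mathcal L_M:=-\operatorname{div}(M\nabla\cdot)$. Fields $M_j$ *H-converge* to $M$ if, for each $\zeta\in Y^*$, the solutions $p_j=\mathcal L_{M_j}^{-1}\zeta$ and $p=\mathcal L_M^{-1}\zeta$ satisfy $p_j\rightharpoonup p$ and $M_j\nabla p_j\rightharpoonup M\nabla p$.

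For $M\in\mathcal M$, the *partial inverse* $\widehat M$ is the matrix sending $(\sigma_1,\xi_2,\dots,\xi_d)$ to $(\xi_1,\sigma_2,\dots,\sigma_d)$ whenever $\sigma=M\xi$. Partial inversion is a homeomorphism of $\mathcal M$ onto a compact set $\widehat{\mathcal M}$. This set is convex. Indeed, for fixed $(\sigma_1,\xi_2,\dots,\xi_d)$, the quantities $\xi$, $\sigma$, and $\sigma\cdot\xi$ are affine in $\widehat M$.

We use the following facts from the theory of Murat and Tartar [22].

**(F1)** The measurable fields with values in $\mathcal M$ form a compact metrizable space under H-convergence. Transposition is continuous on this space.

**(F2)** H-convergence is local. For fields depending only on $t_1$, it is equivalent to weak$^*$ convergence of the partial inverses.

We also use Meyers' higher integrability estimate, in the form of [12], together with the density of $W^{-1,r}$ in $H^{-1}$ for $r>2$. They give:

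**(F3)** The functions $|\nabla\mathcal L_M^{-1}\zeta|^2$ are equi-integrable when $M$ ranges over all fields and $\zeta$ over a compact subset of $Y^*$. Consequently, sequences with $\|M_j-M_j'\|_{L^1}\to0$ have the same H-limits.

Let $\mathcal A(t)$ be the set of limits of $\nabla_\xi a(t,\xi_j)$ along points of differentiability $\xi_j\to\nabla\bar y(t)$. Let $\mathcal H$ be the closure, under H-convergence, of the set of measurable selections of $\mathcal A$.

**Theorem 6.1 (exact coderivative formula).** *In the setting of this section, for all $\bar y,p\in H^1_0(\Omega)$,*
$$\widetilde D^*_MA(\bar y,A(\bar y))(p)=\big\{-\operatorname{div}(M^{\mathsf T}\nabla p)\ \big|\ M\in\mathcal H\big\}.$$

**Proof.** *Step 1: every field with $\widehat M(t)\in\operatorname{co}\widehat{\mathcal A}(t)$ a.e. belongs to $\mathcal H$.*

By the measurable Carathéodory theorem, $\widehat M=\sum_i\theta_i\widehat M_i$, with finitely many measurable selections $M_i$ of $\mathcal A$ and measurable convex weights $\theta_i$. Approximate these in $L^1$ by weights $\theta_i'$ and fields $M_i'$ that are constant on the cubes of a grid.

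In each cube, arrange the matrices $M_i'$ in periodic layers orthogonal to the first axis, with proportions $\theta_i'$. By (F2), as the period tends to zero these fields H-converge to the field $M'$ with $\widehat{M'}=\sum_i\theta_i'\widehat{M_i'}$. This field is $L^1$-close to $M$.

Placing $M_i$ instead of $M_i'$ on the same layers produces selections of $\mathcal A$. It changes the fields by at most $\sum_i\|M_i-M_i'\|_{L^1}$. Now (F1), (F3), and a diagonal argument give $M\in\mathcal H$.

*Step 2: the inclusion $\supset$.*

Let $M$ be a selection of $\mathcal A$, let $p\in Y$, and let $\delta\in(0,1)$. Choose a measurable $\xi(t)$ at which $a(t,\cdot)$ is differentiable and such that
$$|\xi(t)-\nabla\bar y(t)|\le\delta,\qquad|\nabla_\xi a(t,\xi(t))-M(t)|\le\delta.$$
We apply Alberti's theorem [1]. For a Borel field $u\in L^2$ it gives $w\in H^1_0(\Omega)$ and a set $E$ with $|E|\le\delta|\Omega|$ such that $\nabla w=u$ off $E$ and $\|\nabla w\|_{L^2}\le C\delta^{-1/2}\|u\|_{L^2}$. Taking $u=\xi-\nabla\bar y$, we obtain $y:=\bar y+w$ with $\nabla y=\xi$ off $E$ and $\|y-\bar y\|\le C\sqrt\delta$.

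Off $E$, the differentiability remainder of $a(t,\cdot)$ at $\xi(t)$ with increment $\nabla v(t)$, divided by $|\nabla v(t)|$, is bounded and tends to zero in measure as $\|v\|\to0$. The Cauchy–Schwarz inequality and dominated convergence therefore give
$$\limsup_{\|v\|\to0}\frac{|\langle A(y+v)-A(y)-\mathcal L_Mv,p\rangle|}{\|v\|}\le\delta\|\nabla p\|_{L^2}+2L\|\nabla p\|_{L^2(E)}.$$
The right-hand side tends to zero with $\delta$. So, for every $\varepsilon>0$, the pair $(\mathcal L_M^*p,-p)$ is an $\varepsilon$-normal to $\operatorname{gph}A$ at points arbitrarily close to $(\bar y,A(\bar y))$.

Now let selections $M_j$ H-converge to $M\in\mathcal H$. Put $\zeta:=\mathcal L_M^*p$ and $p_j:=(\mathcal L_{M_j}^*)^{-1}\zeta$. By (F1), $p_j\rightharpoonup p$. Applying the preceding argument to each pair $(M_j,p_j)$ with $\varepsilon=1/j$ shows that $\zeta$ belongs to the coderivative.

*Step 3: the inclusion $\subset$.*

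Let $(\zeta_j,-p_j)$ be Fréchet normals to $\operatorname{gph}A$ at $(y_j,A(y_j))$, with $y_j\to\bar y$, $\zeta_j\to\zeta$, and $p_j\rightharpoonup p$. Since $A$ is Lipschitzian, $\zeta_j$ is a Fréchet subgradient at $y_j$ of $y\mapsto I_j(\nabla y)$, where
$$I_j(\xi):=\int_\Omega a(t,\xi)\cdot\nabla p_j\,dt\quad\text{on }L^2(\Omega;\mathbb R^d).$$
Apply the fuzzy sum rule [17, Theorem 2.33] to $I_j$ plus the indicator of the subspace of gradients. This gives $\xi_j\to\nabla\bar y$ in $L^2$ and Fréchet subgradients $\tau_j$ of $I_j$ at $\xi_j$ such that $-\operatorname{div}\tau_j\to\zeta$ in $Y^*$.

Parametrize the graph $\sigma=a(t,\xi)$ by $\omega:=(\sigma_1,\xi_2,\dots,\xi_d)$, and put $\hat a(t,\omega):=(\xi_1,\sigma_2,\dots,\sigma_d)$. By strong monotonicity, $\xi\mapsto\omega$ is a bi-Lipschitz homeomorphism, uniformly in $t$. Points of differentiability of $a(t,\cdot)$ and of $\hat a(t,\cdot)$ correspond to each other, and the Jacobians are related by partial inversion.

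Let $\omega_j$ and $\bar\omega$ correspond to $\xi_j$ and $\nabla\bar y$. Clarke's generalized Jacobian then satisfies
$$\partial\hat a(t,\bar\omega(t))=\operatorname{co}\widehat{\mathcal A}(t),$$
and all its values are subsets of $\widehat{\mathcal M}$.

Zero is a Fréchet subgradient, hence a Clarke subgradient, at $\omega_j$ of the functional
$$\omega\mapsto\int_\Omega\big[\nabla p_j\cdot\sigma(t,\omega)-\tau_j\cdot\xi(t,\omega)\big]\,dt.$$
By [5, Theorems 2.7.5 and 2.6.6] and measurable selection, there is a field $M_j$ with $\widehat M_j(t)\in\partial\hat a(t,\omega_j(t))$ such that the linear form $(\xi,\sigma)\mapsto\nabla p_j(t)\cdot\sigma-\tau_j(t)\cdot\xi$ vanishes on the graph of $M_j(t)$. This means that
$$M_j^{\mathsf T}\nabla p_j=\tau_j\quad\text{a.e.}$$

Pass to a subsequence with $\omega_j\to\bar\omega$ a.e. Define $M_j^0$ by letting $\widehat{M_j^0}(t)$ be the projection of $\widehat M_j(t)$ onto $\operatorname{co}\widehat{\mathcal A}(t)$. Upper semicontinuity of the generalized Jacobian gives $M_j-M_j^0\to0$ a.e. By Step 1, $M_j^0\in\mathcal H$.

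Since $\mathcal L_{M_j}^*p_j\to\zeta$, fact (F3) shows that $|\nabla p_j|^2$ is equi-integrable. Hence $(M_j-M_j^0)^{\mathsf T}\nabla p_j\to0$ in $L^2$, and so $\mathcal L_{M_j^0}^*p_j\to\zeta$. By (F1), a subsequence of $M_j^0$ H-converges to some $M\in\mathcal H$, and then $\mathcal L_M^*p=\zeta$. $\triangle$

The set $\mathcal H$ need not lie in the pointwise convex hull of $\mathcal A$. For example, let $d\ge2$, $\bar y=0$, and $a_i(\xi)=\xi_i+\max\{\xi_i,0\}$. Then $\mathcal A(t)$ consists of diagonal matrices and contains $I$ and $2I$. Oblique laminates of these two matrices belong to $\mathcal H$ and are not diagonal.

Combining Theorems 4.1 and 6.1, we obtain a criterion that involves only linear equations.

**Corollary 6.2 (Fredholm alternative for nonsmooth quasilinear equations).** *In the setting of this section, let $d\ge2$ and assume* (H3). *Exactly one of the following holds.*

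**(i)** *The mapping $y\mapsto q(y)-\operatorname{div}a(t,\nabla y)$ is strongly regular around $\bar y$.*

**(ii)** *For some $M\in\mathcal H$, the linear equation*
$$-\operatorname{div}(M^{\mathsf T}\nabla p)+\nabla q(\bar y)^*p=0$$
*has a nonzero solution $p\in H^1_0(\Omega)$.*

*In case* (ii) *the mapping is not even metrically regular around $\bar y$.*

**Proof.** By Theorem 6.1, statement (ii) is the negation of (4.1). Apply Theorem 4.1 with $k=1$. $\triangle$
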